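\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\allowdisplaybreaks

\let\pa\partial
\let\na\nabla
\let\eps\varepsilon
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\sS}{{\mathsf S}}
\newcommand{\sT}{{\mathsf T}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Competing cues select the diffusivity]{Competing chemical cues select the diffusivity \\ of planar random walkers in the \\ point-source limit at small coupling}
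\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Planar random walkers that emit diffusing chemicals through mollified point sources and follow their gradients are studied as the width $\sqrt\eps$ of the sources tends to zero. The coefficients are constant, and the coupling is small compared to the noise but need not vanish with $\eps$. Attraction and repulsion are assumed to compete: an explicit rational function has a stable zero whose basin contains the bare diffusivity. It is proved that the walkers converge, without renormalization of any parameter, to independent Brownian motions whose diffusivity equals this zero. The limit does not depend on the noise level, the coupling constant, or the mollifier. If the basin extends to the origin, the limit persists when noise and coupling vanish slowly. For fixed parameters, the response to external forces decays like $(\log(1/\eps))^{-1/2}$, with an explicit constant.
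\end{abstract}

\maketitle

\section{Introduction}

A developing neuron sends out neurites whose tips, the growth cones, are steered by diffusing chemicals. Some of these cues attract, others repel, and the growth cones secrete cues themselves. Building on \cite{SeBe00}, Geltner and J\"ungel \cite{GeJu25} described this feedback by a model in which every cell is a mollified point source. We determine what remains of the planar model when the mollification is removed, in a regime where attraction and repulsion compete.

For constant coefficients, the positions $X_1,\ldots,X_m$ of the growth cones and the concentrations $c_1,\ldots,c_n$ solve
\begin{align}
  \dd X_j &= g\sum_{i=1}^n b_{ji}\na c_i(X_j,t)\dd t+\sigma_j\dd W_j,
  \quad j=1,\ldots,m, \label{1.X} \\
  \pa_t c_i-D_i\Delta c_i+\lambda_ic_i
  &= \sum_{j=1}^{m'}a_{ij}\eta_\eps(x-X_j(t))\quad\mbox{in }\R^2,
  \quad i=1,\ldots,n, \label{1.c} \\
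  X_j(0)&=X_j^0,\quad c_i(0)=c_i^0. \label{1.ic}
\end{align}
Here, the $W_j$ are independent planar Brownian motions, the points $X_j(t)=X_j^0$ with $m<j\le m'$ are the somas, and $\eta_\eps(x)=\eps^{-1}\eta(x/\sqrt\eps)$. We have extracted a coupling constant $g>0$ from the sensitivities.

The biological model has $\eps=0$, but then a walker must evaluate the gradient of a field at its singularity. In \cite{GeJu25}, the system is shown to be well posed for $\eps>0$. The limit $\eps\to0$ is examined there for one deterministic walker with one attractant and a constant force. Under assumptions on its long-time behavior, the terminal speed tends to zero. This suggests that point sources leave no motion at all.

The outcome is different for a noisy walker that emits a fast attractant and a slow repellent. Let $n=2$ and $b_{j1}a_{1j}=-q^2b_{j2}a_{2j}>0$ with $1<q<D_1/D_2$. We prove that, for every $\sigma_j>0$ and every sufficiently small fixed $g>0$, the walker converges to a Brownian motion with generator $\kappa^*\Delta$, where
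\begin{align}\label{1.kappa}
  \kappa^*=\frac{D_1-qD_2}{q-1}.
\end{align}
The condition on $q$ is open, so nothing is tuned. The noise level $\sigma_j$ has disappeared from the limit, although $W_j$ is the only source of randomness. It may even tend to zero slowly, together with $g$, and the limit remains the same Brownian motion. Randomness that survives a vanishing noise is called spontaneous stochasticity in turbulent transport; see \cite{BGK98} for the phenomenon.

A walker interacting with a single self-produced chemical has been studied extensively in physics. Self-trapping was proposed in \cite{TsGe04} and examined numerically in \cite{STL09}. Perturbative corrections to the diffusivity were computed in \cite{NeGr04}. Grima \cite{Gri05} argued that the self-interaction renormalizes the friction, by a logarithmically large amount in the plane. Romano and Gambassi \cite{RoGa25} used a scaling analysis to predict a mean square displacement of order $t/(\log t)^2$ for a planar attractant without degradation, and left the repulsive case undetermined. The picture of a scale-dependent friction is taken from these works. We are not aware of an earlier prediction of \eqref{1.kappa}. Planar particles with exact point sources were constructed in \cite{FoTo23}, with the self-interaction omitted. For the related self-repelling Brownian polymer, logarithmic bounds were proved in \cite{ToVa12}, and an invariance principle for a coupling that vanishes with the cutoff in \cite{CaGi24}. Sharp results at fixed coupling are known for other critical models, such as diffusion in the curl of the Gaussian free field \cite{ABK24,CMOW22} and driven diffusive systems \cite{CKM26}. From \cite{ABK24,CMOW22} we borrow the strategy of homogenizing one scale after another. These results on polymers and critical models rely on an explicit invariant measure, which is not available here.

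The results are stated in Section \ref{sec.main}. Sections \ref{sec.mem}--\ref{sec.flow} treat one walker: we show that it forgets its past, estimate the linearized equation, construct an effective mobility and diffusivity on every time scale, and compute their evolution. The limit in the full system is performed in Section \ref{sec.lim}, and Section \ref{sec.disc} comments on the assumptions.

\section{Main results}\label{sec.main}

For $j=1,\ldots,m$ and $\kappa\ge0$, define
\begin{align}\label{2.beta}
  \beta_j(\kappa)=\frac{1}{8\pi}\sum_{i=1}^n\frac{b_{ji}a_{ij}}{(D_i+\kappa)^2},\quad
  \gamma_j(\kappa)=\frac{1}{32\pi^2}\sum_{p=1}^\infty\frac{2p+1}{p(p+1)}
  \bigg(\sum_{i=1}^n\frac{b_{ji}a_{ij}\kappa^p}{(D_i+\kappa)^{p+2}}\bigg)^2.
\end{align}
We impose the following assumptions.
\begin{itemize}
\item[(A1)] The coefficients $D_i>0$, $\lambda_i\ge0$, and $a_{ij}$, $b_{ji}\in\R$ are constants.
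\item[(A2)] The points $X_1^0,\ldots,X_{m'}^0$ are deterministic and distinct, and $c_i^0\in C_b^2(\R^2)$.
\item[(A3)] The mollifier $\eta$ is a radial Schwartz function with integral one.
\item[(A4)] For each $j\le m$, there are a compact interval $J_j\subset[0,\infty)$ and an interior point $\kappa_j^*>0$ of $J_j$ such that $(\kappa-\kappa_j^*)\beta_j(\kappa)>0$ for all $\kappa\in J_j\setminus\{\kappa_j^*\}$.
\end{itemize}
Under (A4), we have $\gamma_j(\kappa)>0$ for all $\kappa>0$. Otherwise, by the Vandermonde determinant, the sum of $b_{ji}a_{ij}$ over each group of equal $D_i$ would vanish, and $\beta_j$ would be identically zero. For $\eps>0$, Duhamel's formula turns the drift in \eqref{1.X} into a bounded Lipschitz functional of the paths. Thus there is a unique strong solution $X^\eps=(X_1,\ldots,X_m)$, as in \cite{GeJu25}.

\begin{theorem}[Point-source limit]\label{thm.lim}
Let {\rm (A1)--(A4)} hold. There exists $g_0>0$, depending only on $a_{ij}$, $b_{ji}$, $D_i$, $\eta$, and $J_j$, with the following property. Let the positive numbers $g$ and $\sigma_1,\ldots,\sigma_m$, which may be fixed or depend on $\eps$, satisfy
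\begin{align}\label{2.cond}
  \sigma_j^2/2\in J_j,\quad g\le g_0\sigma_j\quad(j=1,\ldots,m),
  \qquad g\log(1/\eps)\to\infty.
\end{align}
Then, for every $T>0$, as $\eps\to0$,
\begin{align*}
  X^\eps\to\big(X_j^0+(2\kappa_j^*)^{1/2}B_j\big)_{j=1,\ldots,m}
  \quad\mbox{in law in }C^0([0,T];\R^{2m}),
\end{align*}
where $B_1,\ldots,B_m$ are independent standard planar Brownian motions.
\end{theorem}

In the example \eqref{1.kappa}, Assumption (A4) holds with $J_j=[0,\kappa'']$ for every $\kappa''>\kappa^*$. We may then take $\sigma_j=(\log(1/\eps))^{-1/2}$ and $g=g_0\sigma_j$, so that both coefficients in \eqref{1.X} vanish in the limit.

The limiting walkers move, but they ignore each other and the somas. The second theorem identifies the strength that a force must have to guide them.

\begin{theorem}[Response to forces]\label{thm.mob}
Let {\rm (A1)--(A4)} and \eqref{2.cond} hold with $g$ and $\sigma_j$ independent of $\eps$. Let $F_j:\R^{2m}\times[0,\infty)\to\R^2$ be bounded and Lipschitz continuous, and add the term $(\log(1/\eps))^{1/2}F_j(X(t),t)\dd t$ to the right-hand side of \eqref{1.X}. Then, for every $T>0$, $X^\eps$ converges in law in $C^0([0,T];\R^{2m})$ to the solution to
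\begin{align*}
  \dd X_j=\frac{F_j(X,t)}{g\,\gamma_j(\kappa_j^*)^{1/2}}\dd t
  +(2\kappa_j^*)^{1/2}\dd B_j,\quad X_j(0)=X_j^0,\quad j=1,\ldots,m.
\end{align*}
\end{theorem}

We describe the mechanism before giving the proofs. On the time scale $L$, measured in units of $\eps$, a walker has an effective mobility $\mu$ and diffusivity $\kappa$. The chemicals of age about $L$ change them, to leading order, according to
\begin{align}\label{2.flow}
  \frac{\dd\kappa}{\dd\log L}=-2g\mu\kappa\beta(\kappa),\qquad
  \frac{\dd}{\dd\log L}\frac{\kappa}{\mu^2}=g^2\kappa\gamma(\kappa).
\end{align}
The first equation expresses the friction caused by the walker's own cloud and drives $\kappa$ towards $\kappa^*$. The second one says that the fluctuations of the cloud act as additional noise. It forces the effective coupling $g\mu$ to zero, so the neglected terms disappear and the limit is exactly $\kappa^*$ at fixed $g$.

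To justify \eqref{2.flow} over unboundedly many scales, the errors must be controlled by $g\mu$ and not merely by $g$. We achieve this by working with the solution operator $\cR$ of the linearized equation, acting on adapted processes. We show that $\cR$ is close to the number $\mu$ and $\sigma^2\cR\cR^*/2$ is close to the number $\kappa$, as bilinear forms on a fractional Sobolev space in time. Gaussian integration by parts converts these statements into information on the walker.

\section{Loss of memory for a single walker}\label{sec.mem}

In Sections \ref{sec.mem}--\ref{sec.flow}, we fix one growth cone, drop the index $j$, and set $\alpha_i=b_{ji}a_{ij}$. We keep only the force that the walker exerts on itself and omit the degradation. We assume that $\sigma^2/2\in J$ and $0<g\le g_0\sigma$, where $g_0$ will be decreased finitely many times. Unless stated otherwise, the constants $C,c>0$ depend only on $\alpha_i$, $D_i$, $\eta$, and $J$.

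The rescaling $\eps^{-1/2}X(\eps t)$ leaves $g$ and $\sigma$ unchanged and reduces the problem to $\eps=1$. With the heat kernel $\Phi_t(x)=(4\pi t)^{-1}e^{-|x|^2/(4t)}$, set $K_\tau=\sum_i\alpha_i\na\Phi_{D_i\tau}*\eta$. The Fourier representation gives
\begin{align}\label{3.K}
  \|\pa_\tau^a\na^bK_\tau\|_\infty\le C_{a,b}(1+\tau)^{-a-(3+b)/2},\qquad
  \lim_{L\to\infty}L^2\na K_{L\tau}(\sqrt Lx)=\sum_{i=1}^n\alpha_i\na^2\Phi_{D_i\tau}(x),
\end{align}
where the limit is uniform in $x\in\R^2$ and $\tau\ge1$.

A {\em history} is a measurable family $h=(h_s)_{s<0}$ of measures on $\R^2$, each of which is a Dirac mass or zero. Given $h$, let $\PP_h$ be the law of the strong solution to
\begin{align}\label{3.X}
  \dd X=g\int_{-\infty}^t(K_{t-s}*h_s)(X(t))\dd s\,\dd t+\sigma\dd W,\quad X(0)=0,
  \qquad h_s:=\delta_{X(s)}\mbox{ for }s\ge0.
\end{align}
The drift is bounded by $Cg$ and Lipschitz continuous in the path. The history seen from the walker, $h^t=(h_{t+s}(\cdot+X(t)))_{s<0}$, is a strong Markov process. We write $P_tq(h)=\E_hq(h^t)$.

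We write $h\sim_R\tilde h$ if $h_s=\tilde h_s$ for $-R\le s<0$. In this case, \eqref{3.K} shows that the two drifts, as functionals of the path, differ by a term $f$ with
\begin{align}\label{3.f}
  |f(t)|\le\frac{Cg}{(1+R)^{1/2}},\quad
  |f(t+r)-f(t)|\le\frac{Cgr}{(1+R)^{3/2}}+\frac{Cg|X(t+r)-X(t)|}{1+R}.
\end{align}
For a bounded measurable function $q$ of the history, set
\begin{align*}
  \var_Rq=\sup\{|q(h)-q(\tilde h)|:h\sim_R\tilde h\},\qquad \osc q=\var_0q.
\end{align*}
The next proof adapts the block coupling used by Johansson, \"Oberg, and Pollicott \cite{JOP12} for chains with infinite memory.

\begin{lemma}\label{lem.mix}
If $g_0$ is small, then for all integers $p\ge5$ and all $t>0$,
\begin{align}
  \osc P_{2^p}q&\le\tfrac13\osc q+\var_{2^{p-5}-1}q, \label{3.mix1} \\
  \osc P_tq&\le Ct^{-1/4}\sup_{R\ge0}(1+R)^{1/4}\var_Rq. \label{3.mix2}
\end{align}
\end{lemma}

\begin{proof}
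Let $h\sim_R\tilde h$. By \eqref{3.f}, Girsanov's theorem, and Pinsker's inequality, the two path laws on $[0,t]$ have total variation distance at most $Cg_0(t/(1+R))^{1/2}$. If the paths agree, then $h^t\sim_{R+t}\tilde h^t$. A maximal coupling yields
\begin{align}\label{3.step}
  \var_RP_tq\le(1-\theta)\var_{R+t}q+\theta\osc q
  \quad\mbox{whenever }Cg_0\Big(\frac{t}{1+R}\Big)^{1/2}\le\theta\le1.
\end{align}
For $R=2^k-1$ and $t=2^k$, we may take $\theta=1/4$.

Consider a chain that starts at level $0$, spends the time $2^k$ at level $k$, and then jumps to $k+1$ with probability $3/4$ and to $0$ otherwise. The mean time $t_k$ needed to reach level $k$ satisfies $t_{k+1}=\frac43(t_k+2^k)$, so $t_k\le2^{k+1}$. Stop the chain at the first jump at which it has reached level $p-5$ or the elapsed time $t$ exceeds $2^{p-2}$ (for $p=5$, stop at once). Then $t\le2^{p-1}$, and level $p-5$ is missed with probability at most $1/4$. By \eqref{3.step}, $\var_{2^k-1}P_{2^p-t}q$ is a submartingale along the jumps of the chain. The function $\omega(t)=\osc P_tq$ is nonincreasing. Therefore, with $R=2^{p-5}-1$,
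\begin{align*}
  \omega(2^p)\le\tfrac14\omega(2^{p-1})+\sup_{t\le2^p}\var_RP_tq.
\end{align*}
We split $[0,t]$ at the points $1,2,4,\ldots$ and apply \eqref{3.step} to each piece. This gives
\begin{align*}
  \omega(2^p)\le\tfrac14\omega(2^{p-1})+\var_Rq
  +Cg_0\bigg(2^{-p/2}\omega(0)+\sum_{k=0}^{p-1}2^{(k-p)/2}\omega(2^k)\bigg).
\end{align*}
Estimate \eqref{3.mix1} follows from $\omega\le\osc q$. Estimate \eqref{3.mix2} follows by induction over $p$ after multiplication by $2^{p/4}$, since $2^{1/4}/4+Cg_0\le1/2$.
\end{proof}

\section{The linearized equation}\label{sec.lin}

If an infinitesimal force $f$ is added to \eqref{3.X}, the velocity $v$ of the resulting displacement solves $v=f+g\sum_{k\ge0}\cA_kv$, where
\begin{align*}
  \cA_kv(t)=\int_{I_k}(\na K_\tau*h_{t-\tau})(X(t))\int_{t-\tau}^tv(s)\dd s\,\dd\tau,
  \qquad I_0=(0,1],\quad I_k=(2^{k-1},2^k].
\end{align*}
Forces and velocities are extended by zero to negative times. We put $\cA_{\le\ell}=\sum_{k\le\ell}\cA_k$.

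Let $(\mathcal F_t)$ be the filtration generated by $W$ and by $m-1$ further independent Brownian motions, which will drive the other walkers. Let $\cH$ be the Hilbert space of progressively measurable $\mathbb C^2$-valued processes with inner product $\langle\phi,\psi\rangle=\E_h\int_0^\infty\bar\phi\cdot\psi\,\dd t$ and norm $\|\cdot\|$. Adjoints are taken in $\cH$, so they involve conditional expectations. {\em All bounds below are uniform in $h$.} The main objects are
\begin{align*}
  \cR_\ell=(1-g\cA_{\le\ell})^{-1},\qquad \cC_\ell=\frac{\sigma^2}{2}\cR_\ell\cR_\ell^*.
\end{align*}
The operator $\cR_\ell$ is defined pathwise by solving a Volterra equation. Its boundedness on $\cH$ is part of what we prove.

Fix $\nu=1/10$. With the unitary Fourier transform in time, define
\begin{align*}
  \|\phi\|_{+,\ell}^2=\E_h\int_\R(1+4^\ell\xi^2)^\nu|\hat\phi(\xi)|^2\dd\xi,\qquad
  \|v\|_{-,\ell}=\sup\{|\langle\phi,v\rangle|:\phi\in\cH,\ \|\phi\|_{+,\ell}\le1\}.
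\end{align*}
For operators, we use a weak and a strong norm:
\begin{align*}
  \|Q\|_\ell=\sup_\phi\frac{\|Q\phi\|_{-,\ell}}{\|\phi\|_{+,\ell}},\qquad
  [\cB]_\ell=\sup_v\frac{\|\cB v\|_{+,\ell}}{\|v\|_{-,\ell}}.
\end{align*}
Both are invariant under taking adjoints. We have $\|1\|_\ell=1$ and, for $k\le\ell$,
\begin{align}\label{4.mono}
  \|\phi\|_{+,k}\le\|\phi\|_{+,\ell}\le2^{\nu(\ell-k)}\|\phi\|_{+,k},\quad
  \|Q\|_\ell\le\|Q\|_k,\quad [\cB]_k\le[\cB]_\ell\le4^{\nu(\ell-k)}[\cB]_k.
\end{align}
The delay $\sT_r\phi(t)=\phi(t-r)$ is an isometry of $\cH$. By Plancherel's theorem, with $L=2^\ell$,
\begin{align}\label{4.diff}
  \|\phi\|_{+,\ell}^2\asymp\|\phi\|^2+\int_0^L\Big(\frac Lr\Big)^{2\nu}\|\phi-\sT_r\phi\|^2\frac{\dd r}{r},
  \qquad\|\phi-\sT_r\phi\|\le2\Big(\frac rL\Big)^\nu\|\phi\|_{+,\ell}.
\end{align}
In particular, if $\E_h|w(t)|^2\le B^2$ and $\E_h|w(t+r)-w(t)|^2\le B^2(r/L)^{1/2}$ on $[0,L]$, then
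\begin{align}\label{4.loc}
  \|1_{[0,L]}w\|_{+,\ell}\le CB\sqrt L.
\end{align}

\begin{lemma}\label{lem.smooth}
Let $\cB$ be an operator on $\cH$ with $\|\cB\|\le B_0\le B_1$ and
\begin{align*}
  \|(1-\sT_r)\cB\|+\|\cB(1-\sT_r)\|\le B_1(r/2^k)^{1/2}\quad\mbox{for }0<r\le2^k.
\end{align*}
Then $[\cB]_k\le C(B_0B_1)^{1/2}$.
\end{lemma}

\begin{proof}
The average $\sS_a=a^{-1}\int_0^a\sT_r\dd r$ commutes with $\sT_r$, and $\|(1-\sT_r)\sS_a\|\le2r/a$. As $\sT_r$ is an isometry, $\|(1-\sT_r)\psi\|^2=2\operatorname{Re}\langle(1-\sT_r^*)\psi,\psi\rangle$, whence $\|(1-\sT_r)\sS_a^*\|^2\le4r/a$. For $a_p=2^{k-p}$, we infer from \eqref{4.diff} and duality that
\begin{align*}
  \|\sS_{a_p}\phi\|_{+,k}\le C2^{\nu p}\|\phi\|,\qquad
  \|\sS_{a_p}v\|\le C2^{\nu p}\|v\|_{-,k}.
\end{align*}
Let $\Pi_0=\sS_{a_0}$ and $\Pi_p=\sS_{a_p}-\sS_{a_{p-1}}=\frac12\sS_{a_p}(1-\sT_{a_p})$ for $p\ge1$. Then $\sum_p\Pi_p=1$ strongly, and
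\begin{align*}
  [\Pi_p\cB\Pi_{p'}]_k\le C2^{\nu(p+p')}\min\{B_0,B_12^{-p/2},B_12^{-p'/2}\}
  \le C(B_0B_1)^{1/2}2^{(\nu-1/8)(p+p')}.
\end{align*}
This is summable because $\nu<1/8$.
\end{proof}

Write $J=[\kappa',\kappa'']$. Fix $\rho>1$ such that the sign condition in (A4) persists on $[\kappa'/\rho,\rho\kappa'']$, and set $\kappa_+=\rho\kappa''$ and $M=12(8\kappa_++1)$. The following moment bound will be propagated by induction:
\begin{align}\tag{M$_\ell$}
  \E_h|X(t)|^2\le Mt\quad\mbox{for all histories }h\mbox{ and all }t\le2^\ell.
\end{align}

An {\em $R$-weight} is a continuous, adapted, nonvanishing scalar process $U$ such that $U(0)=1$, $|U|^2$ is a martingale, and
\begin{align*}
  \E_h\big[|U(t)/U(s)-1|^2\,\big|\,\mathcal F_s\big]\le(t-s)/R\quad\mbox{for }s\le t.
\end{align*}
We need two examples. The function $e_\xi(t)=e^{\ii\xi t}$ is an $R$-weight with $R=1/(2|\xi|)$. If $Z$ is the stochastic exponential of $\int\vartheta\cdot\dd W$ with $|\vartheta|\le R^{-1/2}$, then $U=\sqrt Z$ is an $R$-weight, since $\E_h[U(t)/U(s)|\mathcal F_s]\ge e^{-(t-s)/(8R)}$.

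\begin{lemma}\label{lem.A}
Let {\rm (M$_\ell$)} hold. Then $[\cA_k]_k\le C$ for $k\le\ell$, and for every $R>0$ and every $R$-weight $U$,
\begin{align*}
  [U\cA_{\le\ell}U^{-1}-\cA_{\le\ell}]_\ell\le C(2^\ell/R)^{1/4}.
\end{align*}
\end{lemma}

\begin{proof}
Call $\E_h[|B(t,s)|^2|\mathcal F_s]^{1/2}$ the size of a Volterra kernel $B$. If the size is at most $w(t-s)$ for a deterministic function $w$, then the operator has norm at most $\int w$ on $\cH$, by the inequalities of Minkowski and Young. The kernel of $\cA_k$ is
\begin{align*}
  A_k(t,s)=1_{\{s\le t\}}\int_{-\infty}^s1_{I_k}(t-s')(\na K_{t-s'}*h_{s'})(X(t))\dd s'.
\end{align*}
It vanishes for $t-s\ge2^k$. By \eqref{3.K}, we have $|A_k|\le C2^{-k}$ and, for $r\le\min\{t-s,2^k\}$,
\begin{align*}
  |A_k(t,s)-A_k(t,s+r)|&\le C4^{-k}r, \\
  |A_k(t,s)-A_k(t-r,s)|&\le C4^{-k}r+C2^{-3k/2}|X(t)-X(t-r)|.
\end{align*}
Let $x=(2^k/R)^{1/2}$ and $\cB=U\cA_kU^{-1}$, with kernel $B(t,s)=A_k(t,s)U(t)/U(s)$. The size of $B-A_k$ is at most $C2^{-k}\min\{1,x\}$. Hence $\|\cB-\cA_k\|\le C\min\{1,x\}$.

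The kernels of $(1-\sT_r)\cB$ and $\cB(1-\sT_r)$ are $B(t,s)-B(t-r,s)$ and $B(t,s)-B(t,s+r)$. For $0\le t-s<r$, their size is at most $C2^{-k}$. For $r\le t-s\le2^{k+1}$, they equal, respectively,
\begin{align*}
  &A_k(t,s)\frac{U(t)-U(t-r)}{U(s)}+\big(A_k(t,s)-A_k(t-r,s)\big)\frac{U(t-r)}{U(s)}, \\
  &\big(A_k(t,s)-A_k(t,s+r)\big)\frac{U(t)}{U(s)}
  +A_k(t,s+r)\frac{U(t)}{U(s+r)}\Big(\frac{U(s+r)}{U(s)}-1\Big).
\end{align*}
We condition first on $\mathcal F_{t-r}$ in the first line, using (M$_\ell$) and the Markov property, and on $\mathcal F_{s+r}$ in the second line. Both sizes are at most $C2^{-k}\max\{1,x\}(r/2^k)^{1/2}$. The same computation applies to $U=1$, with $x=0$. Lemma \ref{lem.smooth} gives $[\cA_k]_k\le C$ and $[\cB-\cA_k]_k\le C(2^k/R)^{1/4}$. By \eqref{4.mono} and $2\nu<1/4$, the sum of $[\cB-\cA_k]_\ell$ over $k\le\ell$ is at most $C(2^\ell/R)^{1/4}$.
\end{proof}

\begin{lemma}\label{lem.pert}
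Let $\cR_\ell$ be bounded on $\cH$, with $\|\cR_\ell\|_\ell\le2\mu$ and $\|\cC_\ell\|_\ell\le2\kappa$. Let $\cE$ be a Volterra operator with a locally bounded kernel and $[\cE]_\ell<\infty$, and let $\tilde\cR=(1-g\cA_{\le\ell}-g\cE)^{-1}$. If $g\mu[\cE]_\ell\le1/4$, then $\tilde\cR$ is bounded on $\cH$ and $\|\tilde\cR\|_\ell\le4\mu$. Whenever $\tilde\cR$ is bounded on $\cH$, we have, with $z=g\|\tilde\cR\|_\ell[\cE]_\ell$,
\begin{gather*}
  \|\tilde\cR-\cR_\ell\|_\ell\le2z\mu,\qquad
  \sigma\|(\tilde\cR-\cR_\ell)^*\phi\|\le2z\sqrt\kappa\|\phi\|_{+,\ell}, \\
  \|\tfrac12\sigma^2\tilde\cR\tilde\cR^*-\cC_\ell\|_\ell\le(4z+2z^2)\kappa.
\end{gather*}
\end{lemma}

\begin{proof}
Under the smallness condition, $g\cE\cR_\ell$ has norm at most $1/2$ with respect to $\|\cdot\|_{+,\ell}$, and it maps $\cH$ boundedly into that space. Thus $\sum_{p\ge0}\cR_\ell(g\cE\cR_\ell)^p$ converges on $\cH$ and in $\|\cdot\|_\ell$. It equals $\tilde\cR$ by uniqueness for Volterra equations. The remaining bounds follow from $\tilde\cR=(1+g\tilde\cR\cE)\cR_\ell$, since $g\tilde\cR\cE$ has norm at most $z$ with respect to $\|\cdot\|_{-,\ell}$.
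\end{proof}

Finally, we connect these operators to the walker. On $[0,L]$ with $L=2^\ell$, the sum $\sum_{k>\ell}\cA_k$ coincides with
\begin{align*}
  \cA_\ell'v(t)=\int_L^\infty(\na K_\tau*h_{t-\tau})(X(t))\dd\tau\int_{t-L}^tv(s)\dd s.
\end{align*}
Its kernel satisfies the same bounds as $A_\ell$, apart from a jump at $t-s=L$, which is treated like the jump at $t=s$. Hence (M$_\ell$) implies that $[\cA_\ell']_\ell\le C$. Let $\cR_\ell'=(1-g\cA_{\le\ell}-g\cA_\ell')^{-1}$. The position $X(L)$ is a $C^1$ function of $W$ with bounded derivative, and its derivative in the direction $\int_0^\cdot w$ is $\sigma\int_0^L\cR_\ell'w\,\dd t$. For polynomials $\varphi$ and $w\in\cH$, Gaussian integration by parts \cite[Sec.~1.3]{Nua06} gives
\begin{align}\label{4.ibp}
  \E_h\bigg[\varphi(X(L))\int_0^Lw\cdot\dd W\bigg]=\sigma\langle\Psi,\cR_\ell'w\rangle,\qquad
  \Psi(t)=1_{[0,L]}(t)\E_h[\na\varphi(X(L))|\mathcal F_t].
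\end{align}
We use two consequences. First, for $e\in\R^2$, the integrand in the martingale representation of $e\cdot X(L)$ is $\sigma(\cR_\ell')^*(1_{[0,L]}e)$, so
\begin{align}\label{4.var}
  e\cdot\Cov_h(X(L))e=\sigma^2\|(\cR_\ell')^*(1_{[0,L]}e)\|^2.
\end{align}
Second, let $\tilde\E$ refer to \eqref{3.X} with an additional bounded adapted drift $f$. Its Girsanov density solves $\dd Z=\sigma^{-1}Zf\cdot\dd W$, so
\begin{align}\label{4.resp}
  \tilde\E\varphi(X(L))-\E_h\varphi(X(L))=\langle\Psi,\cR_\ell'(1_{[0,L]}Zf)\rangle.
\end{align}

\section{Effective mobility and diffusivity}\label{sec.hom}

The central step is the following lemma. It shows that the deviation of $\cR_\ell$ and $\cC_\ell$ from constants contracts when it is tested on longer time scales.

\begin{lemma}\label{lem.hom}
There exist $C_0,\zeta_0>0$ with the following property. Let {\rm (M$_\ell$)} hold, let $\cR_\ell$ be bounded on $\cH$, and let $\mu,\kappa,\zeta>0$ satisfy, for all histories,
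\begin{align*}
  \|\cR_\ell-\mu\|_\ell\le\zeta\mu,\quad\|\cC_\ell-\kappa\|_\ell\le\zeta\kappa,
  \quad g\mu\le\zeta\le\zeta_0.
\end{align*}
Then there are unique real numbers $\mu_\ell$, $\kappa_\ell$, independent of $h$, such that for all $k\ge\ell$,
\begin{align*}
  \|\cR_\ell-\mu_\ell\|_k\le C_0\zeta\mu2^{-(k-\ell)/30},\qquad
  \|\cC_\ell-\kappa_\ell\|_k\le C_0\zeta\kappa2^{-(k-\ell)/30}.
\end{align*}
\end{lemma}

\begin{proof}
Set $L=2^\ell$ and $\cV=\sigma(2\kappa)^{-1/2}\cR_\ell^*$. Let $Q$ be either $\cR_\ell/\mu-1$ or $\cV^*\cV-1$, so that $\|Q\|_\ell\le\zeta$. Define intermediate scales by $\Lambda/L=\Theta/\Lambda=2^k/\Theta=2^{(k-\ell)/3}$. Let $\|\phi\|_{+,k}\le1$ and $\|\psi\|_{+,k}\le1$.

{\em Step 1: Conjugation.} For an $R$-weight $U$, define $Q^U$ and $\cV^U$ like $Q$ and $\cV$, with $U\cR_\ell U^{-1}$ in place of $\cR_\ell$. If $R\ge L$ and $\zeta_0$ is small, Lemmas \ref{lem.A} and \ref{lem.pert} give
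\begin{align}\label{5.conj}
  \|Q^U-Q\|_\ell\le C\zeta(L/R)^{1/4},\qquad
  \|(\cV^U-\cV)w\|\le C\zeta(L/R)^{1/4}\|w\|_{+,\ell}.
\end{align}
For $U=e_\xi$, we have $Q^U=e_\xi Qe_{-\xi}$ and $\cV^U=e_\xi\cV e_{-\xi}$. In this case, $U\cR_\ell U^{-1}$ is bounded on $\cH$ for every $\xi$, and $\|U\cR_\ell U^{-1}\|_\ell\le C\mu(1+L|\xi|)^{2\nu}$. Thus the same lemmas show that \eqref{5.conj} holds for all $\xi\in\R$, with $(L/R)^{1/4}$ replaced by $(L|\xi|)^{1/4}(1+L|\xi|)$.

{\em Step 2: Localization in time.} Fix a real function $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and let $\chi_a(t)=\Lambda^{-1/2}\chi((t-a)/\Lambda)$. Plancherel's theorem in the variable $a$ gives the following version of the IMS localization formula:
\begin{align*}
  \int_\R\langle\chi_a\phi,Q\chi_a\psi\rangle\dd a
  =\int_\R|\hat\chi(\xi)|^2\langle\phi,e_{\xi/\Lambda}Qe_{-\xi/\Lambda}\psi\rangle\dd\xi.
\end{align*}
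By Step 1, this differs from $\langle\phi,Q\psi\rangle$ by at most $C\zeta(L/\Lambda)^{1/4}$.

{\em Step 3: Freezing the test functions.} Let $\phi_a=\phi(a-\Theta)$ and $\psi_a=\psi(a-\Theta)$. These variables are $\mathcal F_{a-\Theta}$-measurable, and they vanish for $a<\Theta$. By \eqref{4.diff},
\begin{align*}
  \int_\R\|\chi_a(\phi-\phi_a)\|^2\dd a
  =\int_0^\Lambda\chi_0(r)^2\|\phi-\sT_{r+\Theta}\phi\|^2\dd r\le C(\Theta/2^k)^{2\nu}.
\end{align*}
Similarly, the product rule for differences gives, for $r\le L$,
\begin{align*}
  \int_\R\|(1-\sT_r)(\chi_a(\phi-\phi_a))\|^2\dd a
  \le2\|\phi-\sT_r\phi\|^2+C(r/\Lambda)^2(\Theta/2^k)^{2\nu}.
\end{align*}
We insert both bounds into \eqref{4.diff} and find that $\int\|\chi_a(\phi-\phi_a)\|_{+,\ell}^2\dd a\le C(\Theta/2^k)^{2\nu}$. Moreover, $\int\|\chi_a\phi_a\|_{+,\ell}^2\dd a\le C$. The same holds for $\psi$. Since $\|Q\|_\ell\le\zeta$,
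\begin{align}\label{5.frozen}
  \bigg|\langle\phi,Q\psi\rangle-\int_\Theta^\infty\langle\chi_a\phi_a,Q\chi_a\psi_a\rangle\dd a\bigg|
  \le C\zeta\big((L/\Lambda)^{1/4}+(\Theta/2^k)^\nu\big).
\end{align}

{\em Step 4: Markov property.} Define a real matrix $q(h)$ by $x\cdot q(h)y=\langle\chi_0x,Q\chi_0y\rangle$ for $x,y\in\R^2$, where the right-hand side is computed under $\PP_h$. Then $|q|\le C\zeta$. The processes supported in $[a,\infty)$ form an invariant subspace for $\cR_\ell$. Conditionally on $\mathcal F_a$, the restriction of $\cR_\ell$ to it is the operator $\cR_\ell$ of the history $h^a$, and the adjoint of this restriction is $1_{[a,\infty)}\cR_\ell^*$. Consequently,
\begin{align}\label{5.markov}
  \langle\chi_a\phi_a,Q\chi_a\psi_a\rangle=\E_h[\bar\phi_a\cdot q(h^a)\psi_a]+E_a,
\end{align}
where $E_a=0$ for the first choice of $Q$ and $E_a=\langle1_{[0,a)}\cV\chi_a\phi_a,1_{[0,a)}\cV\chi_a\psi_a\rangle$ for the second one.

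Choose $\tilde\chi\in C_c^\infty(0,1)$ equal to one on the support of $\chi$, and let $u(t)=\tilde\chi((t-a)/\Lambda)$. Then $1_{[0,a)}\cV\chi_a\phi_a=1_{[0,a)}(\cV u-u\cV)\chi_a\phi_a$. Writing $u$ as a Fourier integral and using Step 1, we bound the norm of this process by $C\zeta(L/\Lambda)^{1/4}\|\chi_a\phi_a\|_{+,\ell}$. Hence $\int|E_a|\dd a\le C\zeta^2(L/\Lambda)^{1/2}$.

{\em Step 5: Averaging.} Let $h\sim_R\tilde h$ with $R\ge\Lambda$. We realize both laws on the path space and denote by $Z$ the density process of $\PP_{\tilde h}$ with respect to $\PP_h$. By \eqref{3.f}, $U=\sqrt Z$ is an $R$-weight. Multiplication by $U$ maps the space $\cH$ of $\tilde h$ unitarily onto that of $h$. Since $R\ge L$, the kernel of $\cA_{\le\ell}$ is the same function of the path for both histories. Therefore,
\begin{align*}
  x\cdot q(\tilde h)y=\langle U\chi_0x,Q^UU\chi_0y\rangle,
\end{align*}
computed under $\PP_h$. By \eqref{4.diff}, $\|(U-1)\chi_0\|_{+,\ell}\le C(\Lambda/R)^{1/2}$. Together with \eqref{5.conj}, this yields $\var_Rq\le C\zeta(\Lambda/(1+R))^{1/4}$. For $R<\Lambda$, the same bound follows from $|q|\le C\zeta$. Lemma \ref{lem.mix} now gives $\osc P_\Theta q\le C\zeta(\Lambda/\Theta)^{1/4}$.

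As $\eta$ is radial, the value of $P_\Theta q$ at the empty history commutes with all orthogonal matrices. It is thus a multiple $\bar q_k$ of the identity. We condition on $\mathcal F_{a-\Theta}$ in \eqref{5.markov}, integrate over $a$, and use \eqref{5.frozen}. This leads to
\begin{align*}
  \|Q-\bar q_k\|_k\le C\zeta\big((L/\Lambda)^{1/4}+(\Lambda/\Theta)^{1/4}+(\Theta/2^k)^\nu\big)
  \le C\zeta2^{-(k-\ell)/30}.
\end{align*}
By \eqref{4.mono} and $\|1\|_k=1$, the difference $|\bar q_{k+1}-\bar q_k|$ obeys the same bound. Hence $\bar q_k$ can be replaced by its limit. Uniqueness also follows from $\|1\|_k=1$.
\end{proof}

We start the induction from $\cR_{-1}=1$, $\mu_{-1}=1$, and $\kappa_{-1}=\sigma^2/2$. The effective coupling is
\begin{align*}
  \delta_\ell=g\mu_\ell.
\end{align*}

\begin{proposition}\label{prop.ind}
Let $g_0$ be small. There are positive numbers $\mu_\ell$, $\kappa_\ell$, defined up to and including the first index $\ell^*$ with $\kappa_{\ell^*}>\kappa_+$ (we set $\ell^*=\infty$ if there is none), with the following properties. For $\ell\le\ell^*$, {\rm (M$_\ell$)} holds, $\cR_\ell$ is bounded on $\cH$, $\delta_\ell\le Cg_0$, and
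\begin{align}\label{5.hom}
  \|\cR_\ell/\mu_\ell-1\|_k+\|\cC_\ell/\kappa_\ell-1\|_k\le C\delta_\ell2^{-(k-\ell)/30}
  \quad\mbox{for }k\ge\ell.
\end{align}
For $\ell<\ell^*$,
\begin{align}\label{5.slow}
  |\mu_{\ell+1}/\mu_\ell-1|+|\kappa_{\ell+1}/\kappa_\ell-1|\le C\delta_\ell,\qquad
  |1/\delta_{\ell+1}-1/\delta_\ell|\le C.
\end{align}
For $0\le\ell<\ell^*$ and $L=2^\ell$,
\begin{align}\label{5.mom}
  \|\cR_\ell'/\mu_\ell-1\|_\ell\le C\delta_\ell,\quad
  |\Cov_hX(L)-2\kappa_\ell LI|\le C\delta_\ell L,\quad
  |\E_hX(L)|\le C\delta_\ell\sqrt L.
\end{align}
\end{proposition}

\begin{proof}
The induction hypothesis at level $k$ consists of (M$_k$), the boundedness of $\cR_k$, and
\begin{align}\label{5.hyp}
  \|\cR_k/\mu_k-1\|_p\le C_*\delta_k,\quad\|\cC_k/\kappa_k-1\|_p\le C_*\delta_k
  \quad\mbox{for }p\ge k,
\end{align}
where both left-hand sides tend to zero as $p\to\infty$. The constant $C_*\ge1$ is chosen in Step 4. Since the drift is bounded by $Cg$,
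\begin{align}\label{5.short}
  \E_h|X(t)|^2\le(8\kappa_++1)t
\end{align}
for $t\le1$, and the hypothesis holds for $k=-1$. Suppose that it holds, with $\kappa_k\le\kappa_+$, for all $k\le\ell$, and that \eqref{5.slow} holds below level $\ell$.

{\em Step 1: The effective coupling is small.} Let $|e|=1$ and $\phi=\Lambda^{-1/2}1_{[0,\Lambda]}e$. As $\Lambda\to\infty$, we have $\|\phi\|_{+,p}\to1$ for every $p$. Thus
\begin{align}\label{5.lim}
  \mu_k=\lim_{\Lambda\to\infty}\langle\cR_k^*\phi,\phi\rangle,\qquad
  \kappa_k=\lim_{\Lambda\to\infty}\frac{\sigma^2}{2}\|\cR_k^*\phi\|^2.
\end{align}
The Cauchy--Schwarz inequality gives $\sigma^2\mu_k^2\le2\kappa_k$, and hence $\delta_k\le g_0(2\kappa_+)^{1/2}$. We may therefore assume that $C_*\delta_k$ is as small as needed.

{\em Step 2: Moments.} Let $0\le k\le\ell$. Lemma \ref{lem.pert} with $\cE=\cA_k'$ and formula \eqref{4.var} give the first two bounds in \eqref{5.mom} at level $k$. Let $u_k(h)=\E_hX(2^k)$, let $k\ge5$, and let $h\sim_R\tilde h$ with $R=2^{k-5}-1$. By \eqref{3.f}, (M$_k$), and \eqref{4.loc}, the difference $f$ of the drifts satisfies $\|1_{[0,2^k]}Zf\|_{+,k}\le Cg$. Then \eqref{4.resp} shows that $\var_Ru_k\le C\delta_k2^{k/2}$. Since $u_{k+1}=u_k+P_{2^k}u_k$, we obtain from \eqref{3.mix1} that
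\begin{align*}
  \osc u_{k+1}\le\tfrac43\osc u_k+C\delta_k2^{k/2}.
\end{align*}
Now $|u_k|\le Cg$ for $k\le5$, $\delta_{k+1}/\delta_k=1+O(g_0)$ for $k<\ell$, and $4/3<\sqrt2$. It follows that $\osc u_k\le C\delta_k2^{k/2}$ for $k\le\ell$. By symmetry, $u_k$ vanishes at the empty history, and \eqref{5.mom} is proved.

For small $g_0$, \eqref{5.mom} implies \eqref{5.short} for $t=2^k$, $k\le\ell$. The binary expansion of $t$ and Minkowski's inequality give (M$_{\ell+1}$), because $(1-2^{-1/2})^{-2}<12$.

{\em Step 3: One more scale.} By Lemma \ref{lem.A}, $[\cA_{\ell+1}]_\ell\le C$. Lemma \ref{lem.pert} shows that $\cR_{\ell+1}$ is bounded and
\begin{align}\label{5.inc}
  \|\cR_{\ell+1}-\cR_\ell\|_\ell\le C_1\delta_\ell\mu_\ell,\qquad
  \|\cC_{\ell+1}-\cC_\ell\|_\ell\le C_1\delta_\ell\kappa_\ell,
\end{align}
where $C_1\ge1$ does not depend on $C_*$. Lemma \ref{lem.hom} at level $\ell+1$, with $\mu=\mu_\ell$, $\kappa=\kappa_\ell$, and $\zeta=(C_*+C_1)\delta_\ell$, provides $\mu_{\ell+1}$ and $\kappa_{\ell+1}$. By \eqref{5.lim} and \eqref{5.inc}, $|\mu_{\ell+1}-\mu_\ell|\le C_1\delta_\ell\mu_\ell$ and $|\kappa_{\ell+1}-\kappa_\ell|\le C_1\delta_\ell\kappa_\ell$. This proves positivity and \eqref{5.slow}.

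{\em Step 4: Recovering the constant.} Fix an integer $N_0\ge1$ with $C_02^{-N_0/30}\le1/4$, and set $C_*=8C_1N_0$. Let $k_0=\max\{-1,\ell+1-N_0\}$. For small $g_0$, the numbers $\delta_k\mu_k$ with $k_0\le k\le\ell+1$ differ by a factor of at most two. We apply Lemma \ref{lem.hom} at level $k_0$ with $\zeta=C_*\delta_{k_0}$ (nothing is needed if $k_0=-1$) and add the increments from Step 3:
\begin{align*}
  \|\cR_{\ell+1}-\mu_{\ell+1}\|_{\ell+1}
  \le\frac{C_*}{4}\delta_{k_0}\mu_{k_0}+2C_1\sum_{k=k_0}^\ell\delta_k\mu_k
  \le C_*\delta_{\ell+1}\mu_{\ell+1}.
\end{align*}
The same argument applies to $\cC_{\ell+1}$. This proves \eqref{5.hyp} at level $\ell+1$. Finally, \eqref{5.hom} follows from \eqref{5.hyp} and Lemma \ref{lem.hom}.
\end{proof}

We use the martingale central limit theorem \cite[Chap.~7, Theorem 1.4]{EtKu86} in the following form. Consider continuous adapted processes that start at zero, and time grids of mesh $\tau\to0$. Suppose that, uniformly over the grid intervals and conditionally on the past, the increment has mean $o(\tau)$ and second-moment matrix $\tau\Sigma+o(\tau)$, and the oscillation has fourth moment $o(\tau)$. Then the processes converge in law to a Brownian motion with covariance $\Sigma$.

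\begin{lemma}\label{lem.clt}
For $t\le2^\ell$ and $\ell\le\ell^*$, we have $\E_h\sup_{s\le t}|X(s)|^8\le Ct^4$. Along any sequence of parameters $(g,\sigma,h,\ell)$ with $\ell<\ell^*$, $\ell\to\infty$, $\delta_\ell\to0$, and $\kappa_\ell\to\kappa\ge0$, the process $2^{-\ell/2}X(2^\ell\,\cdot)$ converges in law to $\sqrt{2\kappa}B$, where $B$ is a standard planar Brownian motion.
\end{lemma}

\begin{proof}
By (M$_\ell$) and the strong Markov property, $\E_h|X(t')|^2\le4Mt$ for every stopping time $t'\le t$. Thus, for any history, the walker leaves the ball of radius $(8Mt)^{1/2}$ before time $t$ with probability at most $1/2$. Restarting at successive exit times gives exponential tails, and hence the first claim.

For the second claim, use blocks of length $2^{\ell-p}$, where $p\le\ell$ tends to infinity so slowly that $2^p\delta_\ell\to0$. By \eqref{5.slow}, $\delta_{\ell-p}/\delta_\ell\to1$ and $\kappa_{\ell-p}\to\kappa$. The conditions above hold with $\tau=2^{-p}$, by \eqref{5.mom} and the first claim.
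\end{proof}

\section{Evolution of the effective coefficients}\label{sec.flow}

We can now prove a discrete version of \eqref{2.flow}. Set $S_\ell=\kappa_\ell/\delta_\ell^2$.

\begin{lemma}\label{lem.flow}
Fix an integer $N\ge1$, and let $\ell+N\le\ell^*$. As $\delta_\ell+1/\ell\to0$, uniformly in $g$ and $\sigma$,
\begin{gather}
  \frac{\mu_{\ell+1}}{\mu_\ell}=1-\delta_\ell\big(\beta(\kappa_\ell)\log2+o(1)\big),\qquad
  \frac{\kappa_{\ell+1}}{\kappa_\ell}=1-2\delta_\ell\big(\beta(\kappa_\ell)\log2+o(1)\big),
  \label{6.first} \\
  \big|S_{\ell+N}-S_\ell-N\kappa_\ell\gamma(\kappa_\ell)\log2\big|\le C\sqrt N+o(1),
  \label{6.second}
\end{gather}
where $C$ does not depend on $N$.
\end{lemma}

\begin{proof}
It suffices to consider sequences along which $\kappa_\ell\to\kappa\in[0,\kappa_+]$. We write $\delta=\delta_\ell$ and mark any dependence of the constants on $N$ by a subscript.

{\em Step 1: Expansion.} Let $\phi=\Lambda^{-1/2}1_{[0,\Lambda]}e$ with $|e|=1$. We let $\Lambda\to\infty$ first and omit terms that vanish in this limit. Set
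\begin{align*}
  \cB=\sum_{k=\ell+1}^{\ell+N}\cA_k,\qquad\phi_k=g\cA_k^*\cR_{\ell+N}^*\phi,\qquad
  \psi=\phi+\sum_{k=\ell+1}^{\ell+N}\phi_k.
\end{align*}
The resolvent identity gives $\cR_{\ell+N}^*\phi=\cR_\ell^*\psi$. By Lemma \ref{lem.A}, \eqref{4.mono}, \eqref{5.hom}, and \eqref{5.slow}, we have $\|\phi_k-\delta\cA_k^*\phi\|_{+,k}\le C_N\delta^2$. In particular, $\|\phi_k\|_{+,k}\le C\delta$ for small $\delta$. Estimate \eqref{5.hom} then yields
\begin{align*}
  |\langle\phi_k,(\cR_\ell/\mu_\ell-1)\phi\rangle|+|\langle\phi_k,(\cC_\ell/\kappa_\ell-1)\phi\rangle|
  &\le C\delta^22^{-(k-\ell)/30}, \\
  |\langle\phi_k,(\cC_\ell/\kappa_\ell-1)\phi_{k'}\rangle|&\le C\delta^3.
\end{align*}
The first bound is summable over $k$, uniformly in $N$. Let $x=\langle\psi-\phi,\phi\rangle$ and $y=\|\psi-\phi\|^2$. We conclude from \eqref{5.lim} that, once $N^2\delta\le1$,
\begin{align}\label{6.exp}
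  \frac{\mu_{\ell+N}}{\mu_\ell}=1+x+O(\delta^2),\qquad
  \frac{\kappa_{\ell+N}}{\kappa_\ell}=1+2x+y+O(\delta^2).
\end{align}
Here, $x=\delta\langle\cB^*\phi,\phi\rangle+O_N(\delta^2)$ and $y=\delta^2\|\cB^*\phi\|^2+O_N(\delta^3)$. The unknown second-order part of $x$ cancels in the quotient
\begin{align}\label{6.S}
  \frac{S_{\ell+N}}{S_\ell}=1+y-x^2+O(\delta^2)
  =1+\delta^2\big(\|\cB^*\phi\|^2-\langle\cB^*\phi,\phi\rangle^2+O(1)\big).
\end{align}

{\em Step 2: Gaussian approximation.} The matrices $\na K_\tau$ are symmetric. For $s\le\Lambda-2^{\ell+N}$, we therefore have $\cB^*\phi(s)=\Lambda^{-1/2}G(h^s)e$, where
\begin{align*}
  G(h)=\int_{2^\ell}^{2^{\ell+N}}\int_0^\tau\E_h\big[(\na K_\tau*h_{-u})(X(\tau-u))\big]\dd u\,\dd\tau,
  \qquad|G|\le CN.
\end{align*}
For $s\ge2^{\ell+N}$, the measure $h^s_{-u}$ is the Dirac mass at $X(s-u)-X(s)$. We apply Lemma \ref{lem.clt} to the expectation inside $G$ and to the increments of the path on $[s-2^{\ell+N},s]$. That lemma is uniform in the history, and the rescaled kernels in \eqref{3.K} are uniformly bounded and Lipschitz continuous. Hence $G(h^s)$ converges in law, uniformly in $s\ge2^{\ell+N}$, to
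\begin{align*}
  G_N=\int_1^{2^N}\int_0^\tau\sum_{i=1}^n\alpha_i\na^2\Phi_{D_i\tau+\kappa(\tau-u)}(Y(u))\dd u\,\dd\tau,
  \qquad Y=\sqrt{2\kappa}B.
\end{align*}
Thus $\langle\cB^*\phi,\phi\rangle\to e\cdot\E G_Ne$ and $\|\cB^*\phi\|^2\to\E|G_Ne|^2$. The semigroup property and $\na^2\Phi_t(0)=-I/(8\pi t^2)$ give $\E G_N=-N\beta(\kappa)(\log2)I$. Now \eqref{6.first} follows from \eqref{6.exp} with $N=1$.

{\em Step 3: The variance.} The integrand of $G_N$ is bounded by $C\tau^{-2}$. Replacing the domain of integration by $\{1\le u\le2^N,\ \tau\ge u\}$ therefore changes $G_N$ by at most $C$. The new integral equals $\int_0^{N\log2}H(V(t))\dd t$, where $V(t)=e^{-t/2}Y(e^t)$ is a stationary Ornstein--Uhlenbeck process and, with $d_i=D_i+\kappa$,
\begin{align*}
  H(y)=\sum_{i=1}^n\frac{\alpha_i}{d_i}\int_{D_i}^\infty\na^2\Phi_t(y)\dd t
  =-\sum_{i=1}^n\frac{\alpha_i}{d_i}\int_{\R^2}\frac{\xi\otimes\xi}{|\xi|^2}
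  e^{-D_i|\xi|^2+\ii\xi\cdot y}\frac{\dd\xi}{(2\pi)^2}.
\end{align*}
Let $\Gamma(t)$ be the covariance of $H(V(0))$ and $H(V(t))$, summed over the matrix entries, and let $\theta$ be the angle between $\xi$ and $\xi'$. Then
\begin{align*}
  \Gamma(t)&=\sum_{i,i'}\frac{\alpha_i\alpha_{i'}}{d_id_{i'}}\iint\cos^2\theta\,
  e^{-d_i|\xi|^2-d_{i'}|\xi'|^2}\big(\exp(-2\kappa e^{-t/2}\xi\cdot\xi')-1\big)
  \frac{\dd\xi\,\dd\xi'}{(2\pi)^4} \\
  &=\frac{1}{16\pi^2}\sum_{p=1}^\infty\frac{2p+1}{2p+2}e^{-pt}
  \bigg(\sum_{i=1}^n\frac{\alpha_i\kappa^p}{d_i^{p+2}}\bigg)^2.
\end{align*}
In the last step, we expanded the exponential and used
\begin{align*}
  \int_{\R^2}|\xi|^{2p}e^{-d|\xi|^2}\dd\xi=\frac{\pi p!}{d^{p+1}},\qquad
  \frac{1}{2\pi}\int_0^{2\pi}\cos^{2p+2}\theta\,\dd\theta=\frac{2p+1}{2p+2}\frac{(2p)!}{4^p(p!)^2}.
\end{align*}
In particular, $\int_0^\infty\Gamma\dd t=\gamma(\kappa)$. By isotropy, the total variance of the vector $\int_0^tH(V(s))e\,\dd s$ is $\int_0^t(t-s)\Gamma(s)\dd s=t\gamma(\kappa)+O(1)$. Consequently,
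\begin{align*}
  \E|G_Ne|^2-(e\cdot\E G_Ne)^2=N\gamma(\kappa)\log2+O(\sqrt N).
\end{align*}
Since $S_\ell\delta^2=\kappa_\ell$, estimate \eqref{6.second} follows from \eqref{6.S}.
\end{proof}

\begin{proposition}\label{prop.fix}
Let $g_0$ be small. Then $\ell^*=\infty$, and $\delta_\ell\le C\ell^{-1/2}$ for $\ell\ge C/g$. Moreover, $\kappa_\ell\to\kappa^*$ as $g\ell\to\infty$, uniformly in $g$ and $\sigma$. For fixed $g$ and $\sigma$,
\begin{align}\label{6.mu}
  \lim_{\ell\to\infty}(\ell\log2)^{1/2}\mu_\ell=\frac{1}{g\,\gamma(\kappa^*)^{1/2}}.
\end{align}
\end{proposition}

\begin{proof}
Fix $\kappa_-\in(\kappa',\kappa^*)$. Then $\beta\le-c$ on $[\kappa'/\rho,\kappa_-]$, $\beta\ge c$ on $[\kappa'',\kappa_+]$, and $\kappa\gamma(\kappa)\ge c$ on $[\kappa_-/\rho,\kappa_+]$. Recall that $\delta_\ell\le Cg_0$. We choose first $N$ large, then $\ell_0$ large, and then $g_0$ small. By Lemma \ref{lem.flow}, the following implications hold for $\ell\ge\ell_0$, as long as the indices do not exceed $\ell^*$:
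\begin{align*}
  \kappa_\ell\in[\kappa'/\rho,\kappa_-]&\ \Longrightarrow\
  \kappa_{\ell+1}\ge\kappa_\ell\mbox{ and }1/\mu_{\ell+1}\le1/\mu_\ell-cg, \\
  \kappa_\ell\in[\kappa'',\kappa_+]&\ \Longrightarrow\ \kappa_{\ell+1}\le\kappa_\ell, \\
  \kappa_\ell\in[\kappa_-/\rho,\kappa_+]&\ \Longrightarrow\ S_{\ell+N}\ge S_\ell+1.
\end{align*}
By \eqref{5.slow}, we may also assume that $\kappa_\ell$ and $\mu_\ell$ change by a factor in $[1/\rho,\rho]$ in each step, and likewise over the whole range $-1\le\ell\le\ell_0$. The first two implications then show that $\kappa_\ell$ never leaves $[\kappa'/\rho,\kappa_+]$. Hence $\ell^*=\infty$.

Since $1/\mu_{\ell_0}\le\rho$ and $1/\mu_\ell>0$, the first implication forces $\kappa_{\ell_1}>\kappa_-$ for some $\ell_1\in[\ell_0,C/g]$. From then on, $\kappa_\ell\ge\kappa_-/\rho$. The third implication gives $S_\ell\ge c\ell$ for $\ell\ge C/g$. Together with \eqref{5.slow}, this shows that
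\begin{align*}
  c/\ell\le\delta_\ell\le C\ell^{-1/2}\quad\mbox{for }\ell\ge C/g.
\end{align*}

Let $g\ell\to\infty$ and $\ell'=(\ell/g)^{1/2}$. Then $g\ell'\to\infty$ and $\ell/\ell'\to\infty$. On the range $\ell'\le k\le\ell$, the numbers $\delta_k$ and the errors $o(1)$ in \eqref{6.first} tend to zero uniformly, while $\sum_k\delta_k\to\infty$. Outside any fixed neighborhood of $\kappa^*$, the value $\kappa_k$ moves towards $\kappa^*$ by at least a fixed multiple of $\delta_k$, and no step is larger than $C\delta_k$. Therefore $\kappa_\ell\to\kappa^*$.

Finally, fix $g$ and $\sigma$. Summing \eqref{6.second} shows that all limit points of $S_\ell/\ell$ are within $CN^{-1/2}$ of $\kappa^*\gamma(\kappa^*)\log2$, for every $N$. This proves \eqref{6.mu}.
\end{proof}

\section{The limit $\eps\to0$}\label{sec.lim}

\begin{proof}[Proof of Theorems \ref{thm.lim} and \ref{thm.mob}]
We return to the original variables and set $F_j=0$ in the case of Theorem \ref{thm.lim}. Let $g_0$ be the smallest of the thresholds found for the $m$ walkers. Constants may now depend on $T$, on the data, and on the cutoff $\varrho$ introduced next. In the case of Theorem \ref{thm.mob}, they may also depend on $g$ and $\sigma_j$.

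{\em Step 1: The remaining forces.} Let $k_i(\tau,x)=\na\Phi_{D_i\tau}*\eta_\eps(x)$. By scaling and (A3),
\begin{align}\label{7.k}
  |\pa_\tau^a\na^bk_i(\tau,x)|\le C_{a,b}(\tau+|x|^2)^{-a-(3+b)/2}.
\end{align}
By Duhamel's formula, the drift in \eqref{1.X} is the sum of the self-interaction from Section \ref{sec.mem} and
\begin{align*}
  f_j^0(t)=g\sum_{i=1}^nb_{ji}\bigg(&e^{-\lambda_it}\Phi_{D_it}*\na c_i^0(X_j(t))
  +a_{ij}\int_0^t(e^{-\lambda_i(t-s)}-1)k_i(t-s,X_j(t)-X_j(s))\dd s \\
  &+\sum_{j'\ne j}a_{ij'}\int_0^te^{-\lambda_i(t-s)}k_i(t-s,X_j(t)-X_{j'}(s))\dd s\bigg).
\end{align*}
For the moment, we multiply $k_i(\tau,x)$ in the last line by a smooth function of $\tau+|x|^2$ that vanishes near zero and equals one on $[\varrho,\infty)$. The modified kernel is bounded and Lipschitz continuous, uniformly in $\eps$. With $d=\sqrt r+|X(t+r)-X(t)|$, we claim that
\begin{align}\label{7.f}
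  |f_j^0(t)|\le Cg,\qquad|f_j^0(t+r)-f_j^0(t)|\le Cg\,d^{1/2}.
\end{align}
This is clear for the first and third terms. By \eqref{7.k}, the integrand of the second term is bounded by $C(t-s)^{-1/2}$. Its increment is bounded by $C\min\{(t-s)^{-1/2},d/(t-s)\}\le Cd^{1/2}(t-s)^{-3/4}$, which is integrable. This proves \eqref{7.f}. Set $f_j=f_j^0+(\log(1/\eps))^{1/2}F_j$.

{\em Step 2: The time grid.} Let $N_\eps=(\log\log(1/\eps))^{1/2}$, and let $\ell$ be the largest integer such that
\begin{align*}
  \tau:=\eps2^\ell\le N_\eps/\log(1/\eps).
\end{align*}
Then $\ell\log2\sim\log(1/\eps)$, so $g\ell\to\infty$. Moreover, $e^{CN_\eps}\tau^{1/2}\to0$ for every $C$. Denote by $\mu^{(j)}$, $\kappa^{(j)}$, $\delta^{(j)}$, and $\cR^{(j)}$ the quantities $\mu_\ell$, $\kappa_\ell$, $\delta_\ell$, and $\cR_\ell'$ of walker $j$. By Proposition \ref{prop.fix},
\begin{align}\label{7.par}
  \kappa^{(j)}\to\kappa_j^*,\qquad\delta^{(j)}\le C(\tau/N_\eps)^{1/2}.
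\end{align}
Furthermore, $\mu^{(j)}f_j$ satisfies \eqref{7.f} with $Cg$ replaced by $C$, and $\tau|f_j/\sigma_j|^2\le CN_\eps$.

{\em Step 3: One grid interval.} Condition on the past up to a grid point, which we shift to time zero. Let $\tilde\PP$ be the conditional law on $[0,\tau]$, and let $\PP$ be the law obtained by deleting all forces $f_j$. Under $\PP$, the walkers are independent rescaled solutions to \eqref{3.X} with their respective histories. The density process $Z$ satisfies
\begin{align*}
  \E Z(t)^2\le e^{CN_\eps},\qquad\E|Z(t+r)-Z(t)|^2\le e^{CN_\eps}r/\tau.
\end{align*}
Write $\|\cdot\|_+$ for the norm $\|\cdot\|_{+,\ell}$ with $2^\ell$ replaced by $\tau$. The operator bounds are invariant under this change of the time unit. By \eqref{4.loc}, (M$_\ell$), and Step 2,
\begin{align}\label{7.Zf}
  \mu^{(j)}\|1_{[0,\tau]}Zf_j\|_+\le e^{CN_\eps}\tau^{1/2}.
\end{align}
Let $\Xi=X(\tau)-X(0)\in\R^{2m}$. Integrating by parts in each $W_j$, as in \eqref{4.ibp} and \eqref{4.resp}, we obtain
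\begin{align}\label{7.resp}
  \tilde\E\varphi(\Xi)-\E\varphi(\Xi)=\sum_{j=1}^m\langle\Psi_j,\cR^{(j)}(1_{[0,\tau]}Zf_j)\rangle,
  \qquad\Psi_j(t)=1_{[0,\tau]}(t)\E[\na_j\varphi(\Xi)|\mathcal F_t].
\end{align}
For linear $\varphi$, estimates \eqref{5.mom}, \eqref{7.par}, and \eqref{7.Zf} give
\begin{align*}
  \bigg|\tilde\E\bigg[\Xi_j-\mu^{(j)}\int_0^\tau f_j\dd t\bigg]\bigg|
  \le C\delta^{(j)}\tau^{1/2}+\delta^{(j)}e^{CN_\eps}\tau=o(\tau).
\end{align*}
If $\varphi$ is a quadratic form, then $\Psi_j$ is a martingale on $[0,\tau]$ with $\E|\Psi_j(\tau)|^2\le C\tau$. Its increments are orthogonal, so $\|\Psi_j-\sT_r\Psi_j\|^2\le Cr\tau$, and \eqref{4.diff} yields $\|\Psi_j\|_+\le C\tau$. The right-hand side of \eqref{7.resp} is then at most $e^{CN_\eps}\tau^{3/2}=o(\tau)$. By \eqref{5.mom} and independence under $\PP$,
\begin{align*}
  \tilde\E[\Xi_j\otimes\Xi_{j'}]=2\kappa_j^*\tau1_{\{j=j'\}}I+o(\tau).
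\end{align*}
Finally, Lemma \ref{lem.clt} and the Cauchy--Schwarz inequality give
\begin{align*}
  \tilde\E\sup_{t\le\tau}|X(t)-X(0)|^4\le e^{CN_\eps}\tau^2=o(\tau).
\end{align*}
All these estimates are uniform in the past.

{\em Step 4: Conclusion.} Since $\mu^{(j)}f_j$ is bounded, the martingale central limit theorem shows that the processes
\begin{align*}
  X_j(t)-X_j^0-\mu^{(j)}\int_0^tf_j(s)\dd s,\quad j=1,\ldots,m,
\end{align*}
converge jointly in law to the independent Brownian motions $(2\kappa_j^*)^{1/2}B_j$. We have $|\mu^{(j)}f_j^0|\le C\delta^{(j)}\to0$. In the case of Theorem \ref{thm.mob}, \eqref{6.mu} gives $\mu^{(j)}(\log(1/\eps))^{1/2}\to g^{-1}\gamma_j(\kappa_j^*)^{-1/2}$. By Gronwall's lemma, the solution to an integral equation with Lipschitz drift depends continuously on the driving path. This proves both theorems for the system with cutoff, and the limit does not depend on $\varrho$.

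The solution with cutoff coincides on $[0,T]$ with the original one whenever it belongs to the open set of paths with
\begin{align*}
  t-s+|X_j(t)-X_{j'}(s)|^2>\varrho\quad\mbox{for all }0\le s\le t\le T,\ j\le m,\ j'\ne j.
\end{align*}
The limit law is equivalent to that of independent planar Brownian motions. By (A2), these almost surely meet neither each other nor the somas. Hence the limit probability of this set tends to one as $\varrho\to0$, and the portmanteau theorem removes the cutoff.
\end{proof}

\section{Discussion of the assumptions}\label{sec.disc}

Theorems \ref{thm.lim} and \ref{thm.mob} separate two effects that coincide in the deterministic example of \cite{GeJu25}. The response to a fixed force vanishes as $\eps\to0$, as it does there, but the motion persists. In our regime, a positive source width is thus needed for guidance and not for movement.

Assumption (A4) requires each growth cone to emit and sense cues of both signs. It does not cover the simulations in \cite{GeJu25}, where only the somas emit the repellent and the coefficients depend on time and on the concentrations. The smallness of $g/\sigma_j$ is used in Lemma \ref{lem.mix} and to keep the effective coupling small on the first scales. We do not know whether the theorems remain true for large coupling, or for a noise that vanishes faster than \eqref{2.cond} permits.

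\end{document}
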